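# A SHORT PROOF OF STRONG CONVERGENCE FOR THE VISCOSITY PROXIMAL POINT ALGORITHM WITH FINITELY MANY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Eslamian's strong convergence theorem for the viscosity proximal point algorithm in a real Hilbert space. The theorem concerns finitely many monotone operators with a common zero, under a range condition on the closed convex set containing the iterates. The viscosity weights are nonnegative and tend to zero with divergent sum, the other weights and the step sizes stay away from zero, and the errors are summable. The proof shows that, apart from the error term, every sufficiently late step either contracts the distance to the solution or lands close to it. It needs no preliminary bound on the iterates and neither Xu's nor Maingé's lemma.

**Keywords:** monotone operators, proximal point algorithm, viscosity method, common zero, strong convergence.

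**MSC2020:** 47H05, 47J25, 47H09.

## 1. Introduction

Let $H$ be a real Hilbert space. For a set-valued operator $T$ on $H$, write $D(T)$, $R(T)$ and $G(T)$ for its domain, range and graph. The operator is *monotone* if
$$\langle q-q',v-v'\rangle\ge 0\qquad\text{for all }(q,v),(q',v')\in G(T),$$
and *maximal monotone* if it also has no proper monotone extension. Rockafellar's proximal point algorithm [1] seeks a zero of $T$ by iterating the resolvents $J_r^T=(I+rT)^{-1}$. Güler [2] showed that its convergence can fail to be strong. Kamimura and Takahashi [3] and Xu [4] obtained strong convergence by adding an anchor $u$:
$$x_{n+1}=t_nu+(1-t_n)J^T_{r_n}x_n+e_n. \tag{1.1}$$
They took $t_n\to0$, $\sum t_n=\infty$, summable errors and $r_n\to\infty$. Wang and Cui [5] and Tian and Song [6] weakened the last condition to $\liminf r_n>0$. Eslamian [7] replaced the anchor by a contraction $f$, following Moudafi's viscosity method [8], and treated several operators at once:
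$$x_{n+1}=a_{n,0}f(x_n)+\sum_{i=1}^m a_{n,i}J_{r_n}^{T_i}x_n+e_n,\qquad n\ge0. \tag{1.2}$$
His main result, [7, Theorem 3.1], is Theorem 3.1 below. Related results cover infinite families [9] and sequences of quasinonexpansive mappings [10].

The proof in [7] first bounds the iterates and then splits into two cases, according to whether the distance to the solution is eventually monotone. It uses Xu's lemma on recursive inequalities [4], Maingé's lemma on nonmonotone sequences [11], the resolvent identity and Opial's property. The shortest arguments we know for theorems of this kind move the two cases into a lemma on real sequences, such as that of Saejung and Yotkaew [12]; see [13, Lemma 2.2] and [14, Lemma 3.1] for recent uses and variants. Another known device absorbs the residuals, divided by $a_{n,0}$, into the remainder term of Xu's lemma. These approaches still require a bound on the iterates, a lemma on real sequences, and the verification of its hypotheses.

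In this paper we prove Eslamian's theorem without those steps. The idea of examining the indices at which the distance to the solution fails to decrease is Maingé's [11]. We examine instead the indices at which the error-free step fails to reduce that distance *by the factor* $1-c\,a_{n,0}$, for a fixed $c>0$. At these indices a single inequality, a variant of the usual one-step estimate, shows that the new point is bounded, that the residuals tend to zero, and hence that the new point approaches the solution. At every other index the step is a contraction, so an induction completes the proof. Weak limits are identified by Minty's classical device [15], which replaces both the resolvent identity and Opial's property.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies
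$$\langle x-P_Cx,\,w-P_Cx\rangle\le0\qquad (x\in H,\ w\in C).$$
A $k$-contraction is a $k$-Lipschitz map with $0\le k<1$. The facts just listed and Banach's contraction principle are the only outside results used for Theorem 3.1.

If $T$ is monotone, $r>0$ and $x\in R(I+rT)$, then $J_r^Tx$ is the unique point $y$ with $(x-y)/r\in Ty$.

**Lemma 2.1.** *Let $T_1,\dots,T_m$ be monotone, let $Z=\bigcap_iT_i^{-1}(0)$, and let $K$ be a closed convex set with $Z\subset K\subset\bigcap_iR(I+T_i)$. Then*
$$Z=\Big\{w\in K:\ \langle q-w,v\rangle\ge0\ \text{ for all }(q,v)\in\textstyle\bigcup_iG(T_i)\Big\}.$$
*In particular, $Z$ is closed and convex.*

*Proof.* Points of $Z$ satisfy these inequalities by monotonicity. Conversely, let $w\in K$ satisfy them. For each $i$, write $w=q+v$ with $v\in T_iq$. Then $-\|v\|^2=\langle q-w,v\rangle\ge0$. Hence $v=0$ and $q=w$, so $0\in T_iw$. □

## 3. Main Result

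**Theorem 3.1** (Eslamian [7])**.** *Let $T_1,\dots,T_m$ be monotone operators on $H$ with $Z=\bigcap_iT_i^{-1}(0)\ne\emptyset$. Let $K$ be a closed convex set such that*
$$\bigcap_{i=1}^m\overline{D(T_i)}\subset K\subset\bigcap_{i=1}^mR(I+rT_i)\qquad\text{for all }r>0,$$
*and let $f:K\to K$ be a $k$-contraction. Let $\{x_n\}\subset K$ satisfy (1.2), where $a_{n,i}\ge0$, $\sum_{i=0}^ma_{n,i}=1$, $r_n>0$, $e_n\in H$, and*

(i) $a_{n,0}\to0$ *and* $\sum_na_{n,0}=\infty$;

(ii) $\liminf_nr_n>0$;

(iii) $\sum_n\|e_n\|<\infty$;

(iv) *there is $b>0$ with $a_{n,i}\ge b$ for all $n$ and $i=1,\dots,m$.*

*Then $\{x_n\}$ converges strongly to the unique point $z\in Z$ with $z=P_Zf(z)$.*

**Remark 1.** Two conventions implicit in [7] are written out here. The weights form a convex combination, and the iterates lie in $K$, as they must for $f(x_n)$ to be defined. The condition $e_n\in K$ imposed in [7] is not needed.

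*Proof.* By Lemma 2.1, $Z$ is a closed convex subset of $K$. Thus $P_Zf$ is a contraction of $K$ into itself and has a unique fixed point $z$, which lies in $Z$. The hypotheses and (1.2) are preserved when the origin is moved, so we may assume $z=0$. With $u=f(0)$ we then have $P_Zu=0$, that is,
$$\langle u,w\rangle\le0\qquad\text{for all }w\in Z. \tag{3.1}$$
Put $t_n=a_{n,0}$, $c=(1-k^2)/3$, $y_{n,i}=J_{r_n}^{T_i}x_n$, and
$$p_n=x_{n+1}-e_n=t_nf(x_n)+\sum_{i=1}^ma_{n,i}y_{n,i},\qquad \rho_{n,i}=\|x_n-y_{n,i}\|^2+\|y_{n,i}-p_n\|^2 .$$

**Step 1: one inequality.** Since $(x_n-y_{n,i})/r_n\in T_iy_{n,i}$ and $0\in T_i0$, monotonicity gives $\langle x_n-y_{n,i},y_{n,i}\rangle\ge0$. Therefore
$$2\langle y_{n,i},p_n\rangle\le2\langle y_{n,i},p_n\rangle+2\langle x_n-y_{n,i},y_{n,i}\rangle=\|x_n\|^2+\|p_n\|^2-\rho_{n,i}.$$
Since $\|f(x_n)-u\|\le k\|x_n\|$, we also have
$$2\langle f(x_n),p_n\rangle\le k^2\|x_n\|^2+\|p_n\|^2+2\langle u,p_n\rangle .$$
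Add these inequalities with weights $a_{n,i}$ and $t_n$. The left sides sum to $2\|p_n\|^2$, so (iv) gives
$$\|p_n\|^2+b\sum_{i=1}^m\rho_{n,i}\le(1-3ct_n)\|x_n\|^2+2t_n\langle u,p_n\rangle . \tag{3.2}$$

**Step 2: a late step contracts or lands near $0$.** Fix $\varepsilon>0$. We claim that
$$\|p_n\|\le\max\{\varepsilon,\ (1-ct_n)\|x_n\|\}\qquad\text{for all large }n. \tag{3.3}$$
Suppose that this inequality fails for infinitely many $n$. For the rest of this step, consider only those $n$. Bernoulli's inequality gives
$$(1-3ct_n)\|x_n\|^2\le(1-ct_n)^3\|x_n\|^2<(1-ct_n)\|p_n\|^2,$$
so (3.2) becomes
$$ct_n\|p_n\|^2+b\sum_{i=1}^m\rho_{n,i}<2t_n\langle u,p_n\rangle . \tag{3.4}$$
In particular $t_n>0$ and
$$c\varepsilon^2<c\|p_n\|^2<2\langle u,p_n\rangle . \tag{3.5}$$
Hence $\|p_n\|\le2\|u\|/c$, and then (3.4) and $t_n\to0$ give $\rho_{n,i}\to0$ for each $i$.

Pass to a subsequence with $p_n\rightharpoonup w$. Since $\rho_{n,i}\to0$, also $y_{n,i}\rightharpoonup w$ and $x_n\rightharpoonup w$, so $w\in K$. By (ii), $(x_n-y_{n,i})/r_n\to0$. Thus for every $i$ and every $(q,v)\in G(T_i)$, monotonicity gives
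$$0\le\Big\langle q-y_{n,i},\ v-\frac{x_n-y_{n,i}}{r_n}\Big\rangle\longrightarrow\langle q-w,v\rangle .$$
By Lemma 2.1, $w\in Z$. But (3.5) gives $2\langle u,w\rangle\ge c\varepsilon^2>0$, contrary to (3.1). This proves (3.3).

**Step 3: conclusion.** Choose $N$ so that (3.3) holds for $n\ge N$ and $\sum_{j\ge N}\|e_j\|\le\varepsilon$. Since $\|x_{n+1}\|\le\|p_n\|+\|e_n\|$, induction gives
$$\|x_n\|\le\varepsilon+\|x_N\|\prod_{j=N}^{n-1}(1-ct_j)+\sum_{j=N}^{n-1}\|e_j\|\qquad(n\ge N).$$
The product tends to $0$ because $\sum t_j=\infty$. Hence $\limsup_n\|x_n\|\le2\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to0=z$. □

The two consequences recorded in [7] follow as well.

**Theorem 3.2.** *Let $T_1,\dots,T_m$ be maximal monotone operators on $H$ with $Z=\bigcap_iT_i^{-1}(0)\neq\emptyset$, and let $f:H\to H$ be a contraction. Let $a_{n,i}$, $r_n$ and $e_n$ be as in Theorem 3.1. Then for every $x_0\in H$ the sequence (1.2) is well defined and converges strongly to the unique $z\in Z$ with $z=P_Zf(z)$.*

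*Proof.* Minty's theorem [15] states that $R(I+rT)=H$ whenever $T$ is maximal monotone and $r>0$. So Theorem 3.1 applies with $K=H$. □

**Corollary 3.1** (Tian and Song [6])**.** *Let $T$ be monotone with $Z=T^{-1}(0)\ne\emptyset$. Let $K$ be a closed convex set with $\overline{D(T)}\subset K\subset R(I+rT)$ for all $r>0$, and let $u\in K$. Suppose that $t_n\in[0,1]$, $t_n\to0$, $\sum t_n=\infty$, $r_n>0$, $\liminf r_n>0$ and $\sum\|e_n\|<\infty$. Then every sequence for which (1.1) is defined and holds for all $n$ converges strongly to $P_Zu$.*

*Proof.* Discard finitely many terms so that $1-t_n\ge1/2$, and take $m=1$ and $f\equiv u$. The proof of Theorem 3.1 applies even if some $x_n$ lie outside $K$. Apart from making the recursion meaningful, the condition $x_n\in K$ was used only to obtain $w\in K$. Here that follows from $y_{n,1}\in D(T)\subset K$ and $y_{n,1}\rightharpoonup w$. □

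## REFERENCES

[1] Rockafellar, R.T.: *Monotone operators and the proximal point algorithm.* SIAM J. Control Optim. **14**, 877–898 (1976).

[2] Güler, O.: *On the convergence of the proximal point algorithm for convex minimization.* SIAM J. Control Optim. **29**, 403–419 (1991).

[3] Kamimura, S., Takahashi, W.: *Approximating solutions of maximal monotone operators in Hilbert spaces.* J. Approx. Theory **106**, 226–240 (2000).

[4] Xu, H.K.: *Iterative algorithms for nonlinear operators.* J. Lond. Math. Soc. **66**, 240–256 (2002).

[5] Wang, F., Cui, H.: *On the contraction-proximal point algorithms with multi-parameters.* J. Glob. Optim. **54**, 485–491 (2012).

[6] Tian, C.A., Song, Y.: *Strong convergence of a regularization method for Rockafellar's proximal point algorithm.* J. Glob. Optim. **55**, 831–837 (2013).

[7] Eslamian, M.: *Rockafellar's proximal point algorithm for a finite family of monotone operators.* U.P.B. Sci. Bull. Ser. A **76** (2014).

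[8] Moudafi, A.: *Viscosity approximation methods for fixed-points problems.* J. Math. Anal. Appl. **241**, 46–55 (2000).

[9] Eslamian, M., Vahidi, J.: *General proximal-point algorithm for monotone operators.* Ukr. Math. J. **68**, no. 11 (2017).

[10] Aoyama, K., Kohsaka, F.: *Viscosity approximation process for a sequence of quasinonexpansive mappings.* Fixed Point Theory Appl. **2014**, Article 17 (2014).

[11] Maingé, P.E.: *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization.* Set-Valued Anal. **16**, 899–912 (2008).

[12] Saejung, S., Yotkaew, P.: *Approximation of zeros of inverse strongly monotone operators in Banach spaces.* Nonlinear Anal. **75**, 742–750 (2012).

[13] Chaipunya, P., Kohsaka, F.: *The proximal point method and its two variants for monotone vector fields in Hadamard spaces.* arXiv:2605.01354 (2026).

[14] Barros, P., Guigues, V., Behling, R., Santos, L.-R.: *New operator designs for Halpern iterations with explicit rates under Hölder error bounds.* arXiv:2601.14451 (2026).

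[15] Minty, G.J.: *Monotone (nonlinear) operators in Hilbert space.* Duke Math. J. **29**, 341–346 (1962).
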